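\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{stmaryrd}
\providecommand{\keywords}[1]{\par\addvspace\baselineskip
\noindent\textbf{Keywords:}\enspace\ignorespaces#1}
\newcommand{\T}{\mathcal{T}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\val}[1]{\llbracket #1\rrbracket}
\newcommand{\LW}{\mathbf{LW}}
\begin{document}

\title{Rondogiannis--Wadge Logic with Quantifiers Is Axiomatizable, but Consequence from Formula-Based Programs Is Not}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
L\"udecke's least model semantics for formula-based logic programs evaluates first-order formulas without equality in a chain of truth values indexed by the countable ordinals. We ask whether this logic can be axiomatized. Validity refers to all countable structures or, equivalently, to the Herbrand interpretations of all extensions of the language. We give a sequent calculus with finitely many schemes and prove it complete for finite sequents. It is also complete for the consequences of every program in which no atom lies under a positive even number of negations. Two such programs have the same least model in every context if and only if each is derivable from the other. The restriction is sharp: if normal programs are allowed a single doubly negated atom, consequence becomes $\Pi^1_2$-complete. At the same time, the exact bound on the degrees of truth needed in countermodels rises from $\omega\cdot2$ to $\delta^1_2$.
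\keywords{Logic programming, infinite-valued logics, completeness, strong equivalence, analytical hierarchy}
\end{abstract}

\section{Introduction}
The least Herbrand model of a definite program is selected from its classical models, so a classical proof system can justify replacing one set of rules by another. Rondogiannis and Wadge \cite{RW} obtained a least model theorem for normal programs by passing to the truth values
$$\F_0<\F_1<\dots<\F_\alpha<\dots<0<\dots<\T_\alpha<\dots<\T_1<\T_0,$$
where negation sends $\F_\alpha$ to $\T_{\alpha+1}$ and $\T_\alpha$ to $\F_{\alpha+1}$. L\"udecke \cite{Lu} interpreted the quantifiers as suprema and infima and proved the theorem for programs with arbitrary first-order bodies. Programs with the same models are again interchangeable. But how does one prove that two programs have the same models? Is there a complete calculus for this logic?

There are reasons to expect a negative answer. The laws connecting negation with the quantifiers fail at limit ordinals. Moreover, the degrees are well-ordered, which is not a first-order property. The first-order G\"odel logics also use suprema and infima in a chain, and none of them is recursively enumerable when the set of truth values is countably infinite \cite{BPZ}.

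We show that a complete calculus exists. It consists of the classical rules for the positive connectives and quantifiers, one rule for negation, and fifteen axiom schemes. It remains complete when the rules of an \emph{odd} program are added as axioms (Theorem \ref{complete}). A program is odd if each atom in a body lies under no negation or under an odd number of negations. This covers the normal programs, and also the programs of negation degree at most one, for which L\"udecke proves that the 3-valued collapse of the least model is minimal.

His counterexample to minimality is the rule $A\leftarrow\neg\neg A$, and double negation turns out to be the obstacle here as well. With one doubly negated atom, consequence is $\Pi^1_2$-complete (Theorem \ref{hard}). L\"udecke also introduces a countable ordinal $\delta_{\max}$ that bounds the degrees in least models. We determine its counterpart for countermodels. It is $\omega\cdot2$ for odd programs, and for arbitrary programs it is $\delta^1_2$, the supremum of the $\Delta^1_2$ well-orderings of $\mathbb N$ (Theorem \ref{depth}). Finally, we show that for odd programs the calculus proves exactly the replacements that preserve the least model in every context (Theorem \ref{strong}). For arbitrary programs such a replacement need not even preserve the models (Theorem \ref{separation}).

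Other work on this semantics has treated disjunctive programs \cite{CPRW} and the underlying fixed point theory \cite{ER}. We know of no earlier calculus for the logic itself. The idea of characterizing replaceability by equivalence in a monotonic logic is due to Lifschitz, Pearce and Valverde \cite{LPV}, who did so for stable models. Our proofs borrow three further ideas. Negation is handled by the star operation of Routley and Routley \cite{RR}, in the non-involutive form studied by Urquhart \cite{Ur}. Several theories are given witnesses in a common domain, as in completeness proofs for constant domain logics \cite{Go}. The lower bound uses the familiar strength of models with a well-founded relation, which goes back to Mostowski \cite{Mo}. The main new step is Lemma \ref{approx}, which approximates a theory at a limit level by an $\omega$-chain of theories with witnesses.

\section{Infinite-Valued Structures}
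As in \cite{Lu}, a language has finitely many predicate symbols, function symbols and constants, with at least one constant and without equality. Formulas are built with $\top,\bot,\wedge,\vee,\neg,\forall,\exists$. We do not count $\top$ and $\bot$ as atoms. We write $\neg^k$ for $k$ consecutive negations.

\begin{definition}\upshape
A \emph{rule} has the form $A\leftarrow\phi$, where $A$ is an atom and $\phi$ a formula. It is \emph{normal} if $\phi$ is a conjunction of literals. A \emph{program} is a finite set of rules. The \emph{negation degree} of a formula is the maximal number of nested negations in it. A number $k$ \emph{occurs} in $\phi$ if some occurrence of an atom in $\phi$ lies in the scope of exactly $k$ negations. A program is \emph{odd} if no positive even number occurs in any of its bodies.
\end{definition}

Let $W$ be the chain displayed in the introduction, with $\alpha$ ranging over the countable ordinals and $\neg0=0$. The values $\T_\alpha$ are \emph{true}, the values $\F_\alpha$ are \emph{false}, and both have \emph{degree} $\alpha$. The degree of $0$ is $\infty$. The chain is complete. The supremum of a nonempty countable set is attained unless it is false, and its infimum is attained unless it is true.

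\begin{definition}\upshape
A \emph{structure} $I$ has a nonempty countable domain, interprets constants and function symbols as usual, and interprets predicate symbols by functions into $W$. The value $\val\phi^I$ under an assignment is obtained by reading $\top,\bot,\wedge,\vee,\forall,\exists$ as $\T_0,\F_0,\min,\max,\inf,\sup$ and using the negation of $W$. The structure \emph{satisfies} $A\leftarrow\phi$ if $\val\phi^I\le\val A^I$ under every assignment. It is a \emph{model} of a program if it satisfies all its rules. Its \emph{depth} is the least ordinal above the degrees of all values other than $0$ that its predicates take.
\end{definition}

\begin{definition}\upshape
A rule $r$ \emph{follows} from a program $P$, written $P\models r$, if every model of $P$ satisfies $r$. A model of $P$ that does not satisfy $r$ is a \emph{countermodel}.
\end{definition}

\begin{remark}\label{herbrand}
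The interpretations of \cite{Lu} are the Herbrand structures, whose domain is the set $H_U$ of ground terms. Nothing is lost by using only these, provided that the language may grow. Given a structure and a constant $e$, interpret a new unary symbol $s$ so that $e,s(e),s(s(e)),\dots$ exhausts the domain. Evaluation of ground terms is then onto. Pulling the predicates back gives a Herbrand interpretation that has the same depth and satisfies the same rules. If the Herbrand universe is kept fixed, even classical validity is in general not recursively enumerable.
\end{remark}

For Herbrand interpretations let $I\Vert w$ be the set of ground atoms with value $w$. We write $I=_\alpha J$ if $I\Vert w=J\Vert w$ for all $w$ of degree at most $\alpha$. We write $I\sqsubset_\alpha J$ if $\alpha$ is least with $I\ne_\alpha J$, and moreover $I\Vert\T_\alpha\subseteq J\Vert\T_\alpha$ and $J\Vert\F_\alpha\subseteq I\Vert\F_\alpha$. Finally, $I\sqsubset_\infty J$ means that $I\sqsubset_\alpha J$ for some $\alpha$, and $\sqsubseteq_\infty$ is the associated partial ordering.

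\begin{theorem}[L\"udecke \cite{Lu}]\label{lu}
\begin{enumerate}
\item Every program $P$ has a $\sqsubseteq_\infty$-least Herbrand model $M_P$. For each ground atom $A$, the value $M_P(A)$ is the supremum of $\val\phi^{M_P}$ over the ground instances $A\leftarrow\phi$ of $P$.
\item If $I=_\alpha J$ and $w$ has degree at most $\alpha$, then $\val\phi^I=w$ iff $\val\phi^J=w$.
\end{enumerate}
\end{theorem}

Part 2 is his Extension Theorem I, applied in both directions. The proof of part 1 works with the set of ground instances and is unchanged if infinitely many ground facts are added to $P$. We need Theorem \ref{lu} only in Section \ref{secstrong}.

\begin{definition}\upshape
The \emph{cuts} of \emph{index} $\alpha$ are $\tau_\alpha:=\{w;\,w>\T_\alpha\}$ and $\nu_\alpha:=\{w;\,w\ge\F_\alpha\}$. In particular $\tau_0=\emptyset$ and $\nu_0=W$. A \emph{threshold} is a cut whose index is a successor. For a cut $c$ we put $c^*:=\{w;\,\neg w\notin c\}$, and $c^{(i)}$ is the result of applying the star $i$ times.
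\end{definition}

\begin{lemma}\label{cuts}
\begin{enumerate}
\item $\tau_{\alpha+1}^*=\nu_\alpha$ and $\nu_{\alpha+1}^*=\tau_\alpha$. If $\lambda$ is zero or a limit, the star exchanges $\tau_\lambda$ and $\nu_\lambda$.
\item Let $c$ be a threshold and $M\subseteq W$. Then $\sup M\in c$ iff $M\cap c\ne\emptyset$, and $\inf M\in c$ iff $M\subseteq c$.
\item $w\le w'$ iff every threshold that contains $w$ contains $w'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Statement 1 is read off from the definition of negation. Statement 2 holds because a threshold has a least element and its complement has a greatest one. For 3, let $w>w'$. Then $w=\T_\alpha$ or $w'=\F_\alpha$ for some $\alpha$, and $\tau_{\alpha+1}$, respectively $\nu_{\alpha+1}$, separates them.\qed
\end{proof}

\section{The Sequent Calculus}
We fix a countably infinite set of new constants, called \emph{parameters}. Sentences may contain parameters, but programs may not.

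\begin{definition}\upshape
A \emph{sequent} $\Gamma\Rightarrow\Delta$ is a pair of finite sets of sentences. It \emph{holds} in a structure if $\val{\bigwedge\Gamma}\le\val{\bigvee\Delta}$, where $\bigwedge\emptyset=\top$ and $\bigvee\emptyset=\bot$. It \emph{follows} from $P$ if it holds in every model of $P$, however the parameters are interpreted. A set $x$ of sentences \emph{respects} it if $\Gamma\not\subseteq x$ or $\Delta\cap x\ne\emptyset$. The \emph{merge} of $\Gamma\Rightarrow\Delta$ and $\Gamma'\Rightarrow\Delta'$ is $\Gamma,\Gamma'\Rightarrow\Delta,\Delta'$.
\end{definition}

A set respects a merge iff it respects at least one of the two sequents. When a rule $A\leftarrow\phi$ is a conclusion, we identify it with the sequent $\phi\Rightarrow A$ in which the free variables are replaced by distinct parameters.

The axioms are assembled from four groups of schemes:
$$\begin{array}{llll}
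(\mathsf T)\quad&\phi,\neg\phi\Rightarrow&\neg\neg\phi\Rightarrow\phi&\neg\forall v\,\phi\Rightarrow\exists v\,\neg\phi\\[2pt]
(\mathsf F)&\Rightarrow\phi,\neg\phi&\phi\Rightarrow\neg\neg\phi&\forall v\,\neg\phi\Rightarrow\neg\exists v\,\phi\\[2pt]
(\mathsf S)&\neg\forall v\,\phi\Rightarrow\exists v\,\neg\phi\qquad&\forall v\,\neg\phi\Rightarrow\neg\exists v\,\phi\qquad\\[2pt]
(\mathsf L)&\neg\phi\Rightarrow\neg^3\phi&\neg^3\phi\Rightarrow\neg\phi
\end{array}$$
None of these schemes is valid. Informally, the groups describe true levels, false levels, successor levels and limit levels. The axioms say that each level is true or false, and that it behaves like a successor or like a limit.

\begin{definition}\upshape
The calculus $\LW$ consists of the following.
\begin{enumerate}
\item The axioms $\phi\Rightarrow\phi$, $\;\Rightarrow\top$ and $\bot\Rightarrow\;$, weakening, cut, and Gentzen's classical rules for $\wedge,\vee,\forall,\exists$, with parameters as eigenvariables.
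\item The \emph{negation rule}: from $\Gamma\Rightarrow\Delta$ infer $\neg\Delta\Rightarrow\neg\Gamma$, provided that $\Gamma$ and $\Delta$ are both nonempty. Here $\neg\Gamma=\{\neg\phi;\,\phi\in\Gamma\}$.
\item As axioms, all merges of an instance of $(\mathsf T)$ with an instance of $(\mathsf F)$, and all merges of an instance of $(\mathsf S)$ with an instance of $(\mathsf L)$. The two instances are chosen independently.
\item The axioms
$$(\mathsf Q_\exists)\ \ \exists v\,\phi,\ \neg\neg\exists v\,\phi\Rightarrow\exists v(\phi\wedge\neg\neg\phi),\qquad
(\mathsf Q_\forall)\ \ \forall v(\phi\vee\neg\neg\phi)\Rightarrow\forall v\,\phi,\ \neg\neg\forall v\,\phi.$$
\end{enumerate}
A sequent is \emph{derivable from $P$} if it can be derived when the sequents $\phi\Rightarrow A$, for all closed instances $A\leftarrow\phi$ of rules of $P$, are added as axioms.
\end{definition}

\begin{proposition}\label{sound}
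For every program $P$, each sequent derivable from $P$ follows from $P$.
\end{proposition}
\begin{proof}
By Lemma \ref{cuts}, a sequent holds in a structure iff it is respected by $x_c:=\{\phi;\,\val\phi\in c\}$ for every threshold $c$. Membership of a value in $c$ obeys the classical truth conditions for everything except negation. So the rules in 1 are sound. The negation rule is sound because negation reverses the order of $W$.

Let $c=\tau_{\alpha+1}$. Then $x_c$ respects $(\mathsf T)$, since $w$ and $\neg w$ are never both true, $\neg\neg w\le w$ for true $w$, and false infima are attained. Dually, $x_c$ respects $(\mathsf F)$ if $c=\nu_{\alpha+1}$. If $\alpha$ is not a limit, then $c^*$ is a threshold, $\emptyset$ or $W$. Hence it has the property in Lemma \ref{cuts}(2) for nonempty $M$, and $x_c$ respects $(\mathsf S)$. If $\alpha$ is a limit, then $c^{(3)}=c^*$, and $x_c$ respects $(\mathsf L)$.

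For $(\mathsf Q_\exists)$ there is nothing to show if the supremum $\val{\exists v\,\phi}$ is attained. Otherwise $\phi$ takes only false values, and on these $\phi\wedge\neg\neg\phi$ agrees with $\phi$. The axiom $(\mathsf Q_\forall)$ is dual.\qed
\end{proof}

\begin{example}\label{limit}
Consider the rules $r_k\colon H\leftarrow\neg^{2k+1}\exists v\,B(v)$ and $r_k'\colon H\leftarrow\neg^{2k}\forall v\,\neg B(v)$. If the supremum of the values of $B$ is attained, the two bodies have the same value. Otherwise the supremum is $\F_\lambda$ for a limit $\lambda$, and the bodies have the values $\T_{\lambda+2k+1}$ and $\T_{\lambda+2k}$. So $r'_k$ does not follow from the odd program $\{r_k\}$, and every countermodel gives $H$ a value $\T_{\lambda+2k+1}$ with $\lambda\ge\omega$.
\end{example}

\begin{example}
The rules $A\leftarrow\neg\neg A$ and $A\leftarrow\neg A$ both say that $A$ is not false. The second is not derivable from the first, because $\LW$ is also sound for two-valued logic. So completeness needs a restriction on the program.
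\end{example}

\section{Construction of the Countermodel}
In this section $P$ is a fixed program, and ``derivable'' means derivable from $P$. We use that $P$ is odd only in the proof of Theorem \ref{complete}.

\begin{definition}\upshape
Let $C$ be a set of parameters. A sentence or term is \emph{over $C$} if all its parameters are in $C$. A \emph{theory over $C$} is a set $x$ of sentences over $C$ that respects every derivable sequent over $C$ whose two sides are nonempty. The empty set and the set of all sentences over $C$ are the \emph{improper} theories. We put
$$x^*:=\{\phi\text{ over }C;\ \neg\phi\notin x\}$$
and write $x^{(i)}$ for the iterates. A theory $x$ is
\begin{enumerate}
\item \emph{small} if $x^{(2)}\subseteq x\subseteq x^*$, and \emph{large} if $x^*\subseteq x\subseteq x^{(2)}$;
\item \emph{stable} if $x^{(2)}=x$;
\item \emph{witnessed} if $\exists v\,\phi\in x$ implies $\phi(t)\in x$ for some closed term $t$ over $C$, and $\forall v\,\phi\notin x$ implies $\phi(t)\notin x$ for some such $t$.
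\end{enumerate}
An \emph{extension} of $x$ is a theory over a larger set of parameters whose restriction to the sentences over $C$ is $x$.
\end{definition}

A proper theory contains $\top$ and omits $\bot$, so it respects all derivable sequents over $C$. Membership in a proper witnessed theory obeys the classical truth conditions for everything except negation, with quantifiers ranging over closed terms. Note that $\phi\in x^{(2)}$ iff $\neg\neg\phi\in x$.

\begin{lemma}\label{star}
Let $x$ be a theory.
\begin{enumerate}
\item $x^*$ is a theory, and it is improper if $x$ is. The star reverses inclusions and commutes with restriction.
\item $x$ respects all of $(\mathsf T)$ or all of $(\mathsf F)$. It is small in the first case and large in the second. If $x$ is small, then $x^*$ is large and
\begin{equation}\label{chain}
\dots\subseteq x^{(4)}\subseteq x^{(2)}\subseteq x\subseteq x^{(1)}\subseteq x^{(3)}\subseteq\dots
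\end{equation}
If $x$ is large, then $x^*$ is small and these inclusions are reversed.
\item If $x$ does not respect all of $(\mathsf S)$, then $x^*$ is proper and stable.
\item If $x$ is witnessed and respects all of $(\mathsf S)$, then $x^*$ is witnessed.
\item $x^\infty:=\{\phi;\ \phi\in x^{(2k)}\text{ for all but finitely many }k\}$ is a stable theory. The map $x\mapsto x^\infty$ preserves inclusions, commutes with restriction, and fixes stable theories.
\end{enumerate}
\end{lemma}
\begin{proof}
\textit{1.:} If $x^*$ does not respect $\Gamma\Rightarrow\Delta$, then $x$ does not respect $\neg\Delta\Rightarrow\neg\Gamma$. So $x^*$ is a theory by the negation rule. The rest is immediate.

\textit{2.:} If $x$ violated an instance of each group, it would violate their merge. This is impossible for proper $x$. The empty theory respects $(\mathsf T)$ and the full one respects $(\mathsf F)$. The first two schemes of $(\mathsf T)$ say that $x$ is small, and those of $(\mathsf F)$ say that it is large. The remaining claims follow because the star reverses inclusions.

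\textit{3.:} By the same argument $x$ respects $(\mathsf L)$, which says that $x^{(3)}=x^*$. If $x^*$ were witnessed, $x$ would respect $(\mathsf S)$. Indeed, $\forall v\,\neg\phi\in x$ implies that no $\phi(t)$ is in $x^*$, which would give $\exists v\,\phi\notin x^*$, that is, $\neg\exists v\,\phi\in x$. The other scheme is dual. Improper theories are witnessed, so $x^*$ is proper.

\textit{4.:} If $\exists v\,\phi\in x^*$, then $\forall v\,\neg\phi\notin x$ by $(\mathsf S)$. So $\neg\phi(t)\notin x$ for some $t$, which means $\phi(t)\in x^*$. The universal case is dual.

\textit{5.:} By 2, the sequence $x^{(2k)}$ is monotone. Hence $x^\infty$ agrees with some $x^{(2k)}$ on any given finite set of sentences and is a theory. The other claims follow from the definition.\qed
\end{proof}

We use Lindenbaum's construction in the following form. Let $X,Y$ be sets of sentences over $C$ such that no derivable sequent has its left side in $X$ and its right side in $Y$. By the cut rule, any further sentence can be added to one of the two sets without destroying this property. Doing so for all sentences over $C$ in turn yields a proper theory that contains $X$ and is disjoint from $Y$.

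In the next lemma $a$ is a parameter outside $C$, the given theories are proper and over $C$, and all extensions are over $C\cup\{a\}$.

\begin{lemma}[Extension Lemma]\label{ext}
\begin{enumerate}
\item Let $\Theta$ be a set of sentences over $C\cup\{a\}$. If $\exists v(\theta_1(v)\wedge\dots\wedge\theta_l(v))\in x$ for all $\theta_1(a),\dots,\theta_l(a)\in\Theta$, then some extension of $x$ contains $\Theta$. If $\forall v(\theta_1(v)\vee\dots\vee\theta_l(v))\notin x$ for all such sentences, then some extension of $x$ is disjoint from $\Theta$.
\item Let $p\subseteq q$ be stable. Every stable extension of $p$ is contained in a stable extension of $q$, and every stable extension of $q$ contains a stable extension of $p$.
\item Let $p$ be stable. If $\exists v\,\phi\in p$, then some stable extension of $p$ contains $\phi(a)$. If $\forall v\,\phi\notin p$, then some stable extension omits $\phi(a)$.
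\item Suppose that $x^{(0)},\dots,x^{(n-1)}$ respect $(\mathsf S)$, and let $q$ be an extension of $x^{(n+1)}$. If $x^{(n)}$ respects $(\mathsf F)$, then $x$ has an extension $y$ with $q\subseteq y^{(n+1)}$. If $x^{(n)}$ respects $(\mathsf T)$, then $x$ has an extension $y$ with $y^{(n+1)}\subseteq q$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each statement has two halves, which are dual to each other. We prove the first halves.

\textit{1.:} Apply Lindenbaum's construction to $X=x\cup\Theta$ and the set $Y$ of sentences over $C$ outside $x$. Suppose that $\Gamma,\theta_1(a),\dots,\theta_l(a)\Rightarrow\Delta$ is derivable with $\Gamma\subseteq x$ and $\Delta\subseteq Y$. Then $l\ge1$, as $x$ is proper. The left rules for $\wedge$ and $\exists$ give $\Gamma,\exists v(\theta_1\wedge\dots\wedge\theta_l)\Rightarrow\Delta$, which $x$ does not respect. This is a contradiction.

\textit{2.:} Let $p'$ be a stable extension of $p$. It is closed under conjunction, and $\theta(a)\in p'$ implies $\exists v\,\theta\in p\subseteq q$. By 1, some extension $y$ of $q$ contains $p'$. By Lemma \ref{star}(5), $y^\infty$ is a stable extension of $q$ that contains $p'$. (For the second half, take for $\Theta$ the complement of the given extension of $q$.)

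\textit{3.:} Put $\phi_0:=\phi$ and $\phi_{k+1}:=\phi_k\wedge\neg\neg\phi_k$. If $\exists v\,\phi_k\in p$, then $\neg\neg\exists v\,\phi_k\in p$ by stability, and so $\exists v\,\phi_{k+1}\in p$ by $(\mathsf Q_\exists)$. Each $\phi_{k+1}$ derivably implies $\phi_k$. Hence, by 1, some extension $y$ contains all $\phi_k(a)$. If a theory contains all $\phi_k(a)$, so does its double star. Thus $\phi(a)\in y^\infty$.

\textit{4.:} Let $\theta(a)\in q$. Then $\exists v\,\theta\in x^{(n+1)}$, that is, $\neg\exists v\,\theta\notin x^{(n)}$. By $(\mathsf F)$ we get $\forall v\,\neg\theta\notin x^{(n)}$. If $n\ge1$, this means $\neg\forall v\,\neg\theta\in x^{(n-1)}$, and $(\mathsf S)$ gives $\exists v\,\neg^2\theta\in x^{(n-1)}$. Continuing with $(\mathsf S)$, we reach
$$\exists v\,\neg^{n+1}\theta\in x\quad(n+1\text{ even})\qquad\text{or}\qquad\forall v\,\neg^{n+1}\theta\notin x\quad(n+1\text{ odd}).$$
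The theory $q$ is closed under conjunction, and $\neg^{n+1}$ preserves, respectively reverses, derivable implications. So 1 applies to $\Theta=\{\neg^{n+1}\theta;\,\theta\in q\}$. It gives an extension $y$ that contains $\Theta$, respectively is disjoint from $\Theta$. In both cases $q\subseteq y^{(n+1)}$.\qed
\end{proof}

In a structure, the sentences with value in $\tau_\omega$ need not form a witnessed theory: all instances of $\phi$ may have values above $\T_\omega$ while $\forall v\,\phi$ has the value $\T_\omega$. The next lemma shows that every failure of witnessing allowed by $\LW$ can be explained in this way or in the dual way.

\begin{lemma}[Approximation Lemma]\label{approx}
Let $\Gamma\Rightarrow\Delta$ be underivable. Then there is a proper witnessed theory $z$ over the set of all parameters, with $\Gamma\subseteq z$ and $\Delta\cap z=\emptyset$, for which one of the following holds.
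\begin{enumerate}
\item[\textup{(A)}] Every $z^{(i)}$ is witnessed.
\item[\textup{(B)}] There are $n\ge0$ and proper stable theories $p_0\subseteq p_1\subseteq\dots$ such that $z^{(0)},\dots,z^{(n)}$ are proper and witnessed, all $p_j$ and $p_j^*$ are witnessed, and $p:=\bigcup_jp_j$ satisfies $p\subseteq p^*$ and $\{p,p^*\}=\{z^{(n+1)},z^{(n+2)}\}$.
\end{enumerate}
The theory $z$ and the sequence $(p_j)$ can be chosen hyperarithmetical.
\end{lemma}
\begin{proof}
Call a proper theory \emph{refuting} if its parameters include those of $\Gamma\Rightarrow\Delta$ and it does not respect this sequent. By Lindenbaum's construction there is one over a finite set.

\textit{Case 1:} For every refuting $x$, all $x^{(i)}$ respect $(\mathsf S)$. Start with a refuting theory over a finite set and add the remaining parameters one at a time. By Lemma \ref{ext}(1), each can serve as a witness for one quantified sentence. With the usual bookkeeping the union $z$ is witnessed, and (A) follows from Lemma \ref{star}(4).

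\textit{Case 2:} Otherwise let $n$ be least such that $x^{(n)}$ violates an instance of $(\mathsf S)$ for some refuting $x$. By restriction we may assume that $x$ is over a finite set $C_0$. Suppose first that the violated instance has the form $\neg\forall v\,\phi\Rightarrow\exists v\,\neg\phi$, so that it also belongs to $(\mathsf T)$. Let $y$ be $x$ or any extension of $x$. Then $y$ is refuting and $y^{(n)}$ violates the same instance. By the choice of $n$ and Lemma \ref{star},
\begin{equation}\label{persist}
y^{(0)},\dots,y^{(n-1)}\text{ respect }(\mathsf S),\qquad y^{(n)}\text{ respects }(\mathsf F),\qquad y^{(n+1)}\text{ is proper and stable.}
\end{equation}

Let $a_0,a_1,\dots$ be the parameters outside $C_0$, and put $C_k:=C_0\cup\{a_0,\dots,a_{k-1}\}$. At stage $k$ we have, over $C_k$, a theory $y$ extending $x$ and proper stable theories
$$p_0\subseteq\dots\subseteq p_k=y^{(n+1)}.$$
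At stage $0$ we take $y=x$. A \emph{task} asks for a witness for one quantified sentence in $y$, in some $p_j$, or in some $p_j^*$. We list the tasks so that each occurs infinitely often, and treat the $k$-th task at stage $k$. If it mentions a theory or parameter that is not yet available, or if no witness is required, we replace it by the task for $\exists v\,\top$ in $y$. We construct extensions $y',p'_0,\dots,p'_k$ over $C_{k+1}$ as follows.

If the task concerns $y$, Lemma \ref{ext}(1) gives an extension $y'$ in which $a_k$ is a witness. By (\ref{persist}), $p'_k:=y'^{(n+1)}$ is a stable extension of $p_k$. Lemma \ref{ext}(2) then gives stable extensions $p'_k\supseteq p'_{k-1}\supseteq\dots\supseteq p'_0$.

If the task concerns $p_j$, Lemma \ref{ext}(3) gives a stable extension $p'_j$ in which $a_k$ is a witness. If it concerns $p_j^*$, which is also proper and stable, we apply Lemma \ref{ext}(3) to $p_j^*$ and let $p'_j$ be the star of the result. In both cases we use Lemma \ref{ext}(2), upwards and downwards from $j$, to obtain stable extensions $p'_0\subseteq\dots\subseteq p'_k$. By (\ref{persist}) and Lemma \ref{ext}(4), $y$ has an extension $y'$ with $p'_k\subseteq y'^{(n+1)}$.

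We finish the stage by putting $p'_{k+1}:=y'^{(n+1)}$.

Let $z$ be the union of the theories $y$, and let $p_j$ now denote the union of its versions at all stages $k\ge j$. All tasks have been treated, so $z$, $p_j$ and $p_j^*$ are witnessed. By (\ref{persist}) and Lemma \ref{star}, $z^{(0)},\dots,z^{(n)}$ are proper and witnessed. Each $p_j$ is contained in $z^{(n+1)}$, and each sentence of $z^{(n+1)}$ over $C_k$ lies in $p_k$. Hence $p=z^{(n+1)}$. Since $z^{(n)}$ is large, $p\subseteq p^*$. This is (B).

If the violated instance is of the other form, then $y^{(n)}$ respects $(\mathsf T)$ in (\ref{persist}). We run the same construction with the inclusions reversed, using the second half of Lemma \ref{ext}(4). It yields proper stable theories $q_0\supseteq q_1\supseteq\dots$ with intersection $z^{(n+1)}$ such that all $q_j$ and $q_j^*$ are witnessed. The theories $p_j:=q_j^*$ increase and have union $z^{(n+2)}$. Now $z^{(n)}$ is small, so $z^{(n+2)}\subseteq z^{(n+1)}$, and (B) holds again.

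It remains to bound the complexity. The initial theory is subject to finitely many membership conditions, so Lindenbaum's construction provides an arithmetical one. That construction and the operation $x\mapsto x^\infty$ are uniformly recursive in the Turing jump of their input, and each stage uses them finitely often. So the sequence of stages is recursive in the $\omega$-th jump of the empty set.\qed
\end{proof}

We now compare theories with cuts. Let $I$ be a structure whose domain is the set of all closed terms, each denoting itself, and let $y$ be a theory over all parameters. We say that a cut $c$ and $y$ \emph{agree} on a sentence $\phi$ if $\val\phi^I\in c$ is equivalent to $\phi\in y$.

\begin{lemma}\label{compare}
\begin{enumerate}
\item Let $c$ be a threshold and $y$ be proper and witnessed. If $c$ and $y$ agree on all closed atoms, and $c^*$ and $y^*$ agree on all sentences, then $c$ and $y$ agree on all sentences.
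\item Let $\phi$ be a sentence of negation degree at most $d$. For all $k\le d$ let $c^{(k)}$ be a threshold and $y^{(k)}$ be proper and witnessed. Assume for every $k$ that occurs in $\phi$ and every closed atom $B$ that
$$\begin{array}{ll}
I(B)\in c^{(k)}\text{ implies }B\in y^{(k)}\quad&\text{if $k$ is even,}\\
B\in y^{(k)}\text{ implies }I(B)\in c^{(k)}&\text{if $k$ is odd.}
\end{array}$$
Then $\val\phi^I\in c$ implies $\phi\in y$. The same holds with all three implications reversed.
\end{enumerate}
\end{lemma}
\begin{proof}
Both statements are proved by induction on the sentence. For everything except negation, $c$ and $y$ obey the same monotone truth conditions. For negation, $\val{\neg\psi}^I\in c$ iff $\val\psi^I\notin c^*$, and $\neg\psi\in y$ iff $\psi\notin y^*$. This settles 1. In 2 we prove both versions simultaneously for all $c$, $y$ and $d$. The hypothesis of one version for $\neg\psi,c,y,d$ is the hypothesis of the other for $\psi,c^*,y^*,d-1$.\qed
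\end{proof}

A structure on closed terms of depth less than $\omega\cdot2$ is called \emph{hyperarithmetical} if the map from closed atoms to truth values is so, in a recursive notation for the ordinals below $\omega\cdot2$.

\begin{theorem}[Completeness Theorem]\label{complete}
Let $P$ be an odd program, possibly empty. A sequent follows from $P$ iff it is derivable from $P$ in $\LW$. If it is not derivable, it fails in a hyperarithmetical model of $P$ of depth less than $\omega\cdot2$.
\end{theorem}
\begin{proof}
By Proposition \ref{sound} it suffices to prove the last statement. Let $\Gamma\Rightarrow\Delta$ be underivable, let $z$ be given by Lemma \ref{approx}, and let $d$ bound the negation degrees in $P$, $\Gamma$ and $\Delta$. We shall define a model $I$ of $P$ on the closed terms and a threshold $c$ that agrees with $z$ on $\Gamma\cup\Delta$. The sequent then fails in $I$.

We take $c$ of the form $\tau_\alpha$ if $z$ is small, and of the form $\nu_\alpha$ otherwise. Its index will be $N+1$ or $\omega+N+1$, for a number $N$ chosen below. Then $c^{(0)},\dots,c^{(N)}$ are distinct thresholds. By Lemma \ref{cuts}(1) they are nested in the same order as the theories $z^{(i)}$ are by Lemma \ref{star}(2). So $A\in z^{(i)}\setminus z^{(j)}$ implies $c^{(j)}\subsetneq c^{(i)}$ for $i,j\le N$.

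For $m\le N$ and a closed atom $A$, let $w_m(A)$ be the greatest truth value that lies outside $c^{(j)}$ for every $j\le m$ with $A\notin z^{(j)}$. It exists because the complement of a threshold has a greatest element. By the preceding observation,
\begin{equation}\label{atoms}
A\in z^{(i)}\text{ implies }w_m(A)\in c^{(i)}\text{ for }i\le N,\quad\text{and the converse holds for }i\le m.
\end{equation}
If $A\leftarrow\phi$ is a closed instance of a rule of $P$, then $A\notin z^{(i)}$ implies $\phi\notin z^{(i)}$. So the maximality of $w_m(A)$ gives, for any structure $I$:
\begin{equation}\label{rules}
\text{if }\val\phi^I\in c^{(i)}\text{ implies }\phi\in z^{(i)}\text{ for all }i\le m,\text{ then }\val\phi^I\le w_m(A).
\end{equation}

\textit{Case 1:} (A) holds and some $z^{(i)}$ is improper. Let $z^{(N)}$ be the last proper one, give $c$ the index $N+1$, and put $I:=w_N$. If $c^{(N)}=\tau_1$, then $z^{(N)}$ is small, so $c^{(N+1)}$ and $z^{(N+1)}$ are both full. Otherwise both are empty. By (\ref{atoms}), Lemma \ref{compare}(1) and downward induction, $c^{(i)}$ and $z^{(i)}$ agree on all sentences for $i\le N$. By (\ref{rules}), $I$ is a model of $P$.

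\textit{Case 2:} (A) holds and all $z^{(i)}$ are proper. Let $N:=2d$, give $c$ the index $N+1$, and put $I:=w_d$. By (\ref{atoms}) and both versions of Lemma \ref{compare}(2), $c$ and $z$ agree on $\Gamma\cup\Delta$. Let $A\leftarrow\phi$ be a closed instance of a rule of $P$ and let $i\le d$. We apply Lemma \ref{compare}(2) to $\phi$, $c^{(i)}$ and $z^{(i)}$. As $P$ is odd, only $k=0$ and odd $k\le d$ have to be considered. The hypothesis for $k=0$ is the converse implication in (\ref{atoms}). The hypothesis for odd $k$ is the direct one, since $i+k\le N$. By (\ref{rules}), $I$ is a model of $P$.

\textit{Case 3:} (B) holds. Let $N:=n$ and give $c$ the index $\omega+n+1$. By Lemma \ref{star}(2), $p\subseteq z^{(i)}\subseteq p^*$ for $i\le n$, and the pair $(c^{(n+1)},z^{(n+1)})$ is $(\tau_\omega,p)$ or $(\nu_\omega,p^*)$. Note that $p^*=\bigcap_jp_j^*$. We define
$$I(A):=\begin{cases}
\T_j,&\text{if $j$ is least with }A\in p_j,\\
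\F_{j+d},&\text{if $j$ is least with }A\notin p_j^*,\\
\min\{\T_\omega,w_n(A)\},&\text{if }A\in p^*\setminus p.
\end{cases}$$
For $i\le n$ the threshold $c^{(i)}$ contains $\T_\omega$ and omits $\F_\omega$. So the values in the third line lie in the interval $[\F_\omega,\T_\omega]$, and by (\ref{atoms}) $c^{(i)}$ and $z^{(i)}$ agree on all closed atoms.

We claim that for all $j<\omega$ and all sentences $\phi$ of negation degree at most $k$,
\begin{align}
\val\phi^I\ge\T_j\ \Longrightarrow\ \phi\in p_j\ &\Longrightarrow\ \val\phi^I\ge\T_{j+d+k},\label{true}\\
\val\phi^I\le\F_j\ \Longrightarrow\ \phi\notin p_j^*\ &\Longrightarrow\ \val\phi^I\le\F_{j+d+k}.\label{false}
\end{align}
This is shown by simultaneous induction on $\phi$. For atoms it holds by definition. The cases other than negation follow from Lemma \ref{cuts}(2), because $p_j$ and $p_j^*$ are proper and witnessed. For negation, $\neg\psi\in p_j$ iff $\psi\notin p_j^*$, and by stability $\neg\psi\notin p_j^*$ iff $\psi\in p_j$. Hence each of (\ref{true}) and (\ref{false}) for $\neg\psi$ follows from the other for $\psi$ and $k-1$.

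By the claim, $\tau_\omega$ agrees with $p$ and $\nu_\omega$ agrees with $p^*$ on all sentences. By Lemma \ref{compare}(1), so do $c^{(i)}$ and $z^{(i)}$ for $i=n,\dots,0$. It remains to check a closed instance $A\leftarrow\phi$ of a rule of $P$.

If $A\in p^*\setminus p$, then $\phi\notin p$, so $\val\phi^I\le\T_\omega$. Moreover $\val\phi^I\le w_n(A)$ by (\ref{rules}).

If $A\in p$ and $I(A)=\T_j$, then $\val\phi^I>\T_j$ would imply $j\ge1$ and $\phi\in p_{j-1}$ by (\ref{true}). This would give $A\in p_{j-1}$, contrary to the choice of $j$.

If $A\notin p^*$ and $I(A)=\F_{j+d}$, then $\phi\notin p_j^*$. We apply Lemma \ref{compare}(2) to the threshold $e:=\nu_{j+d+1}$ and the theory $p_j^*$. They agree on closed atoms, which is the hypothesis for $k=0$. For odd $k\le d$ we have $(p_j^*)^{(k)}=p_j$ and $e^{(k)}=\tau_{j+d+1-k}\supseteq\tau_{j+1}$, and every atom in $p_j$ has its value in $\tau_{j+1}$. No other $k$ occurs in $\phi$. Hence $\val\phi^I\notin e$, that is, $\val\phi^I\le\F_{j+d}$.

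In all three cases $I$ has depth at most $\omega+N+2$ and is arithmetical in the objects provided by Lemma \ref{approx}.\qed
\end{proof}

\section{The Effect of a Double Negation}
On false values, double negation is a strictly increasing function. A rule can therefore force a relation to be well-founded. We fix $k\ge1$ and use $\neg^{2k}$ for this purpose.

\begin{definition}\upshape
Let $\Theta$ be a finite set of classical clauses without equality, in a language with a binary predicate $\prec$. Let $H$ and $R$ be new predicate symbols. The program $P_\Theta$ consists of the rules
$$R(u)\leftarrow v\prec u\ \wedge\ \neg^{2k}R(v),\qquad H\leftarrow R(u),$$
and one normal rule $H\leftarrow\bar L_1\wedge\dots\wedge\bar L_l$ for every clause $L_1\vee\dots\vee L_l$ of $\Theta$. Here $\bar L$ is the literal complementary to $L$.
\end{definition}

\begin{lemma}\label{wf}
The rule $H\leftarrow\neg H$ fails to follow from $P_\Theta$ iff $\Theta$ has a countable classical model in which $\prec$ is well-founded. In every countermodel, the atoms with true values form such a classical model, and $b\prec a$ implies $\deg R(b)<\deg R(a)<\infty$.
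\end{lemma}
\begin{proof}
A countermodel is a model of $P_\Theta$ in which $H$ is false. In it, every instance of a clause has a literal $L$ such that $\bar L$ is false. So the atoms with true values satisfy $\Theta$. All values of $R$ are false. If $b\prec a$ has a true value, the first rule gives $R(a)\ge\neg^{2k}R(b)>R(b)$.

Conversely, take a countable classical model in which $\prec$ is well-founded, with rank function $h$. Read its truth values as $\T_0$ and $\F_0$. Put $R(a):=\F_{2k\cdot h(a)}$ and $H:=\F_\gamma$, where the countable ordinal $\gamma\ge1$ bounds the degrees of $R$. The first rule is satisfied since $2k\cdot h(b)+2k\le 2k\cdot h(a)$ for $b\prec a$. All other bodies have values at most $\F_\gamma$.\qed
\end{proof}

We use the following standard facts about the lightface analytical hierarchy \cite{Mos}. Every $\Sigma^1_2$ formula is, effectively and uniformly in its free variables, equivalent to a statement ``there is $X\subseteq\mathbb N$ such that the relation $\rho^X$ is well-founded'', where $\rho^X(m,n)$ is arithmetical. The class $\Sigma^1_2$ is closed under number quantifiers and does not contain $\Pi^1_2$. Every nonempty $\Pi^1_1$ set of reals has a $\Delta^1_2$ member.

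\begin{theorem}\label{hard}
The relation $P\models r$ is $\Pi^1_2$-complete. For each $k\ge1$ it is $\Pi^1_2$-hard already for the conclusion $H\leftarrow\neg H$ and programs that are normal except for one conjunct $\neg^{2k}R(v)$. For odd programs it is $\Sigma^0_1$-complete.
\end{theorem}
\begin{proof}
In a structure of depth at most $\lambda$, every formula has the value $0$ or a value of degree less than $\lambda+\omega$. So a structure can be coded by a real that includes a well-ordering for its degrees. The set of codes is $\Pi^1_1$, and on codes the satisfaction of rules is uniformly $\Delta^1_1$. Hence the existence of a countermodel is $\Sigma^1_2$.

For hardness let $\rho$ be arithmetical. Consider the language of arithmetic with predicates $X$ and $\prec$, and with an ordinary binary predicate in place of equality. Let $\theta_\rho$ be the conjunction of the congruence axioms for that predicate, the axioms of Robinson arithmetic, and the universal closures of
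$$2u\prec 2(u+1)\qquad\text{and}\qquad\rho^X(v,u)\rightarrow 2v+1\prec 2u+1.$$
In a model of Robinson arithmetic, a nonstandard element has an infinite sequence of iterated predecessors. So a model of $\theta_\rho$ in which $\prec$ is well-founded is standard modulo the congruence, and its relation $\rho^X$ is well-founded. Conversely, if $\rho^X$ is well-founded, then so is the least relation $\prec$ on $\mathbb N$ that satisfies the two conditions. Let $\Theta_\rho$ be the clause form of the Skolemization of $\theta_\rho$. By Lemma \ref{wf}, $H\leftarrow\neg H$ follows from $P_{\Theta_\rho}$ iff no $\rho^X$ is well-founded.

For odd programs, consequence is $\Sigma^0_1$ by Theorem \ref{complete}. If the two rules containing $R$ are deleted, $P_\Theta$ is normal, and by the proof of Lemma \ref{wf} the rule $H\leftarrow\neg H$ follows from it iff $\Theta$ is unsatisfiable. This gives $\Sigma^0_1$-hardness.\qed
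\end{proof}

\begin{corollary}
Let $\{0,1\}\subseteq K\subseteq\mathbb N$, and consider the programs in whose bodies only numbers from $K$ occur. If $K$ contains no positive even number, then $\LW$ is complete for their consequences. Otherwise their consequence relation is $\Pi^1_2$-hard.
\end{corollary}

\begin{theorem}\label{depth}
For a class of programs, let $\kappa$ be the least ordinal such that, whenever a rule does not follow from a program of the class, there is a countermodel of depth less than $\kappa$. Then $\kappa=\omega\cdot2$ for the odd programs, and $\kappa=\delta^1_2$ for the class of all programs.
\end{theorem}
\begin{proof}
The first statement follows from Theorem \ref{complete} and Example \ref{limit}.

If $P\not\models r$, the codes of countermodels form a nonempty $\Pi^1_1$ set. It has a $\Delta^1_2$ member, and the structure coded by it has depth less than $\delta^1_2$. So $\kappa\le\delta^1_2$.

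Conversely, let $Z$ be a $\Delta^1_2$ well-ordering of $\mathbb N$ of type $\alpha$. The condition $Y=Z$ is $\Sigma^1_2$. So it says that some arithmetical relation $\sigma^{X,Y}$ is well-founded for some $X$. Let $\rho^{X\oplus Y}$ be the disjoint union of the relations $\sigma^{X,Y}$ and $Y$. It is well-founded for some $X\oplus Y$, and whenever it is well-founded it contains a copy of $Z$. By Lemma \ref{wf}, $H\leftarrow\neg H$ does not follow from $P_{\Theta_\rho}$. In every countermodel the degrees of $R$ increase strictly along a copy of $Z$, so the depth is at least $\alpha$. Hence $\kappa>\alpha$.\qed
\end{proof}

\section{Properties of Strong Equivalence}\label{secstrong}
So far we have considered all models of a program. We now show that the same logic governs the replacement of rules when only least models matter.

\begin{definition}\upshape
A \emph{context} for programs $P$ and $Q$ is a program $C$ in some finite extension of their language. A \emph{database context} may in addition contain infinitely many ground facts. The programs are \emph{strongly equivalent} if $M_{P\cup C}=M_{Q\cup C}$ for every context $C$, both models being taken in the language of $C$.
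\end{definition}

\begin{lemma}\label{realize}
Let $I$ be a Herbrand interpretation with infinite $H_U$. There is a database context $C$, whose new symbols are predicate symbols, such that $M_C$ coincides with $I$ on the old atoms. If $I$ is hyperarithmetical of depth less than $\omega\cdot2$, then $C$ can be chosen finite.
\end{lemma}
\begin{proof}
Enumerate $H_U$ without repetition as $(t_\alpha)_{\alpha<\gamma}$, where $\gamma$ is at least the depth of $I$. We introduce \emph{database predicates} for the following relations. The relation $L(t_\beta,t_\alpha)$ means $\beta<\alpha$, and $G$ is its complement. For each old predicate $B$, the relations $B^+(\bar t,t_\alpha)$, $B^-(\bar t,t_\alpha)$ and $B^0(\bar t)$ mean that $I(B(\bar t))$ is $\T_\alpha$, $\F_\alpha$ and $0$, respectively. Let $C$ consist of the facts describing these relations and the rules
\begin{gather*}
\mathit{Fa}(u)\leftarrow\exists v\,(L(v,u)\wedge\neg\mathit{Tr}(v)),\qquad
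\mathit{Tr}(u)\leftarrow\forall v\,(G(v,u)\vee\neg\mathit{Fa}(v)),\qquad U\leftarrow\neg U,\\
B(\bar u)\leftarrow(B^+(\bar u,v)\wedge\mathit{Tr}(v))\vee(B^-(\bar u,v)\wedge\mathit{Fa}(v))\vee(B^0(\bar u)\wedge U).
\end{gather*}
We use the equations of Theorem \ref{lu}(1). In $M_C$ the facts have the value $\T_0$, and the other database atoms have the value $\F_0$. The atom $U$ has the value $0$. By induction on $\alpha$, the atoms $\mathit{Fa}(t_\alpha)$ and $\mathit{Tr}(t_\alpha)$ have the values $\F_\alpha$ and $\T_\alpha$. So $M_C$ coincides with $I$ on the old atoms.

For the second statement take $\gamma=\omega\cdot2$ and a recursive enumeration. The database relations are then hyperarithmetical, hence $\Pi^1_1$. By the normal form theorem, a $\Pi^1_1$ relation $E$ on $H_U$ is given by a recursive relation $D$ and a term $t$ as follows: $E(\bar u)$ holds iff there is no infinite sequence $t=v_0,v_1,\dots$ such that $D(\bar u,v_i,v_{i+1})$ fails for all $i$. Every recursive relation on $H_U$ is defined by a definite program with only new predicate symbols \cite{AN}. To such a program for $D$ we add
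$$V(\bar u,v)\leftarrow\forall v'\,(D(\bar u,v,v')\vee V(\bar u,v')),\qquad E(\bar u)\leftarrow V(\bar u,t).$$
The least classical Herbrand model then interprets $E$ correctly. We replace the facts of $C$ by the finite negation-free program $C_0$ obtained in this way for all database relations.

Let $J$ give the atoms of $C_0$ the values $\T_0$ and $\F_0$ according to its least classical model, and give the other atoms the values computed above. Then $J$ is a model of the new program $C$. So $M_C\sqsubseteq_\infty J$, which implies $J\Vert\F_0\subseteq M_C\Vert\F_0$. On the other hand, $M_C\Vert\T_0$ is a classical model of $C_0$, because $\{\T_0\}$ is a threshold. Hence $M_C$ and $J$ coincide on the atoms of $C_0$, and the first part of the proof applies again.\qed
\end{proof}

\begin{theorem}\label{strong}
\begin{enumerate}
\item Two programs have the same least model in every database context iff they have the same models.
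\item Two odd programs are strongly equivalent iff they have the same models, iff the rules of each are derivable from the other in $\LW$.
\item Let $\phi$ and $\psi$ be arbitrary formulas with free variables among $\bar u$, let $\bar a$ be distinct parameters, and let $H$ be a new predicate symbol. Then $\{H(\bar u)\leftarrow\phi\}$ and $\{H(\bar u)\leftarrow\psi\}$ are strongly equivalent iff $\LW$ derives $\phi(\bar a)\Rightarrow\psi(\bar a)$ and $\psi(\bar a)\Rightarrow\phi(\bar a)$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textit{1.:} If $P$ and $Q$ have the same models, so do $P\cup C$ and $Q\cup C$. Conversely, let $I$ be a model of $P$ but not of $Q$. By Remark \ref{herbrand} we may assume that it is a Herbrand interpretation with infinite $H_U$. Take $C$ from Lemma \ref{realize}. Then $M_C$ is a model of $P\cup C$ and lies below all Herbrand models of $C$. So $M_C=M_{P\cup C}$. It is not a model of $Q$, and therefore differs from $M_{Q\cup C}$.

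\textit{2.:} The second equivalence is Theorem \ref{complete}. That theorem also lets us choose $I$ in the proof of 1 hyperarithmetical and of depth less than $\omega\cdot2$. Remark \ref{herbrand} preserves both properties if $s$ is interpreted recursively. So $C$ can be chosen finite.

\textit{3.:} If both sequents are derivable, the two programs have the same models. Suppose that $\phi(\bar a)\Rightarrow\psi(\bar a)$ is not derivable. Take the structure given by Theorem \ref{complete} for the empty program, and interpret $H$ by the values of $\psi$. The result is still hyperarithmetical and of depth less than $\omega\cdot2$. It satisfies $H(\bar u)\leftarrow\psi$ but not $H(\bar u)\leftarrow\phi$. Now argue as in 2.\qed
\end{proof}

In particular, strong equivalence of odd programs is recursively enumerable. To see what happens for other programs, we need a bounded test for being the least model.

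\begin{lemma}\label{test}
Let $I$ be a Herbrand model of $P$ of depth $\lambda$. If $I\ne M_P$, then $P$ has a Herbrand model $J\sqsubset_\infty I$ of depth less than $\lambda+\omega$.
\end{lemma}
\begin{proof}
Let $d$ bound the negation degrees in $P$, and put $\mu:=\lambda+d+1$. We first find a model $M$ with $M\sqsubset_\gamma I$ for some $\gamma\le\mu$. We have $M_P\sqsubset_\alpha I$ for some $\alpha$, and if $\alpha\le\mu$ we take $M=M_P$. Let $\alpha>\mu$. Then $M_P$ takes no value with degree in $[\lambda,\alpha)$. Let $M$ result from $M_P$ by changing each degree $\alpha+\beta$ to $\mu+\beta$. An induction shows that the value under $M_P$ of a formula of negation degree $k\le d$ has degree at most $\lambda+k$ or at least $\alpha$, and that its value under $M$ results from the same change. The change preserves the order of these values, so $M$ is a model. Since $I$ takes no value of degree $\mu$ or $\alpha$, we have $M\sqsubset_\mu I$.

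Now let $g(w):=w$ if $w$ has degree at most $\gamma$, and $g(w):=\T_{\gamma+1}$ otherwise. The map $g$ is monotone and satisfies $w\le g(w)$. Put $J:=g\circ M$. Then $J=_\gamma M$, so $J\sqsubset_\gamma I$. For every ground instance $A\leftarrow\phi$ of $P$, Theorem \ref{lu}(2) gives
$$\val\phi^J\le g(\val\phi^J)=g(\val\phi^M)\le g(M(A))=J(A).$$
So $J$ is a model of depth at most $\mu+2$.\qed
\end{proof}

\begin{theorem}\label{separation}
There is a program $P$, normal except for one doubly negated atom, such that $P$ and $P\cup\{H\leftarrow\neg H\}$ are strongly equivalent but do not have the same models.
\end{theorem}
\begin{proof}
A code of $I$ provides a well-ordering for all degrees needed in Lemma \ref{test}. So ``$I$ is the least model of $P$'' is a $\Pi^1_1$ condition on codes. Hence $M_{P\cup C}=M_{Q\cup C}$ is a $\Sigma^1_2$ statement, uniformly in $P$, $Q$ and $C$. Contexts are finite objects, so strong equivalence is $\Sigma^1_2$ as well.

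Consider the pairs $P_\Theta$ and $P_\Theta\cup\{H\leftarrow\neg H\}$ for $k=1$. The set of those $\Theta$ for which they have the same models is $\Pi^1_2$-hard by the proof of Theorem \ref{hard}. It is contained in the $\Sigma^1_2$ set of those $\Theta$ for which they are strongly equivalent. The inclusion must therefore be proper.\qed
\end{proof}

\section{Summary and Future Work}
The first-order logic behind the least infinite-valued model has a complete sequent calculus with finitely many schemes. For odd programs this calculus captures both consequence and strong equivalence, and countermodels of depth below $\omega\cdot2$ suffice. One doubly negated atom makes consequence $\Pi^1_2$-complete, raises the bound on the depth to $\delta^1_2$, and separates strong equivalence from having the same models.

Three questions remain open. Firstly, $\LW$ relies on the cut rule, and we do not know a cut-free calculus for the logic. Secondly, the Approximation Lemma adds new elements freely, so it does not apply as it stands to languages with a two-valued equality. Thirdly, we have shown that strong equivalence of arbitrary programs is $\Sigma^1_2$, but we have not determined its exact complexity.

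\end{document}
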